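\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\supp}{supp}

\title{Major-Minor Mean Field Game of Stopping with an Informed Major Player: A Large Deviation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the large-population limit of a discrete-time, finite-state major-minor game of stopping. The major player observes the empirical distribution of the $N$ minor players, while each minor player sees only his own record and her path. We consider symmetric equilibria, stopping probabilities bounded away from $0$ and $1$, and continuous data whose transition supports do not depend on the population. If the major player's reward carries an entropy term of weight $\lambda_N\to0$, the limit is governed by $\kappa=\lim N\lambda_N$. After an unexpected move, the minor players believe the scenarios that minimize the relative entropy of the population plus $1/\kappa$ times her regret. We prove that every limit of Nash equilibria is a mean field equilibrium with such beliefs. Conversely, every such equilibrium, assumed nondegenerate if $\kappa=0$, is a limit of finite-player equilibria whose error vanishes conditionally on every path. Vanishing entropy regularization of the mean field game corresponds to $\kappa=\infty$, whereas the unregularized finite game corresponds to $\kappa=0$. Two examples, both stable under perturbation of the rewards, show that the former can miss limits of the latter and can produce equilibria that are not such limits.
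\end{abstract}

\section{Introduction}

Mean field games (MFGs) originate in the work of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}; the monograph \cite{CD} gives a systematic account. They are meant to describe games with many, but finitely many, players. For each class of MFGs one therefore wants to know which equilibria of the limit model are limits of Nash equilibria.

For games in which every agent chooses a stopping time, the limit model was formulated by Nutz \cite{Nutz} and by Carmona, Delarue and Lacker \cite{CDL}. It was later treated by obstacle problems \cite{Bertucci} and by linear programming \cite{BDT}. Limits of finite-player equilibria are identified as weak equilibria in \cite{CDL}, and Nutz, San Martin and Tan \cite{NST} show that some mean field equilibria are not limits. Games with a major player go back to Huang \cite{Huang}. There the usual result turns a mean field equilibrium into an $\eps$-Nash equilibrium; see Carmona and Zhu \cite{CZ} and, in discrete time, Cui et al.\ \cite{Cui}. In the other direction, Cardaliaguet, Cirant and Porretta \cite{CCP} obtain convergence of closed-loop equilibria for diffusions when the master equations have a smooth solution.

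The two subjects were brought together by Yu, Zhang, Zhang and Zhou \cite{YZZZ}. In their discrete-time model the population is a function of the major player's path. They add to her reward an entropy term of weight $\lambda$, solve the regularized MFG, and obtain a relaxed equilibrium as $\lambda\to0$. They do not study the finite game.

A major player who can stop raises a question that does not arise when she controls the drift of a nondegenerate diffusion. Some of her paths have probability zero, and whether she is content to avoid them depends on how the minor players would react there. The definition in \cite{YZZZ} leaves the population arbitrary on such paths. Vanishing entropy makes a particular choice: the minor players regard an unexpected move as a mistake, and go on believing that the population is where the law of large numbers puts it.

In a finite game there is a second explanation. Suppose that the major player sees the population and the minor players do not, as a bank sees withdrawals that its depositors cannot see. Then she may have responded correctly to an unusual population. A mistake that costs her $R$ has probability about $e^{-R/\lambda}$. A fluctuation of relative entropy $I$ has probability about $e^{-NI}$. For $\lambda=\kappa/N$, the minor players should therefore believe the scenarios that minimize
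\[
I+R/\kappa .
\]
We call a mean field equilibrium with such beliefs a \emph{$\kappa$-equilibrium} (Definition \ref{def:kappa}). The scaling $\lambda=\kappa/N$ is natural: it arises when her total reward grows like $N$ and the weight of the entropy stays fixed.

This paper makes three contributions.

First, we characterize the limit. If $\lambda_N\to0$ and $N\lambda_N\to\kappa\in[0,\infty]$, then every limit of Nash equilibria is a $\kappa$-equilibrium (Theorem \ref{thm:limit}). This remains true if a vanishing error is allowed conditionally on each path (Definition \ref{def:eps}). With such an error the converse also holds, for all $\kappa>0$ and, under a nondegeneracy condition, for $\kappa=0$ (Theorem \ref{thm:converse}). Strict $\kappa$-equilibria give exact Nash equilibria for all large $N$ (Theorem \ref{thm:strict}).

Second, we show that the limits $\lambda\to0$ and $N\to\infty$ do not commute, even in their outcomes (Theorem \ref{thm:examples}). In one game the regularized equilibrium is unique for every $\lambda$, yet all large unregularized games have a Nash equilibrium in which the major player makes the opposite decision. In another, a strategy that is a regularized equilibrium for every $\lambda$ is far from every Nash equilibrium of the large unregularized games. In both cases the change occurs at an explicit value of $\kappa$.

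Third, we describe how much the mean field model alone can predict. If all $\infty$-equilibria have the same outcome, and it is isolated among the outcomes of relaxed equilibria, then it is a limit of Nash equilibria in every regime (Theorem \ref{thm:survive}). On the other hand, for $\kappa<\infty$, any pure relaxed equilibrium that is strict on its path becomes a Nash equilibrium of all large games after a change of rewards that the MFG cannot see (Theorem \ref{thm:anything}).

These results have restrictions. All state and action spaces are finite, whereas \cite{YZZZ} allows compact spaces of minor states and major actions. The data are continuous, and the supports of the transition kernels do not depend on the population. Stopping probabilities are bounded away from $0$ and $1$. Equilibria are symmetric, and the major player does not use the names of the minor players.

Several ideas come from game theory. Consistent beliefs are due to Kreps and Wilson \cite{KW}, and their link with vanishing logit noise to McKelvey and Palfrey \cite{MP}. Fudenberg, Kreps and Levine \cite{FKL} showed that small uncertainty about payoffs can overturn refinements, and Theorem \ref{thm:anything} is modeled on their result. Here that uncertainty is the sampling noise which the finite game already contains. Large deviations have been used to select equilibria in evolutionary dynamics \cite{Beggs,SS} and to compare rare events in Poisson games \cite{Myerson}. A trembling-hand refinement for MFGs without a major player is studied in \cite{CDZ}. We know of no earlier description of the off-path beliefs that survive the mean field limit of a major-minor game.

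Section \ref{sec:form} defines the games and the equilibria. Section \ref{sec:ass} states the assumptions and three lemmas, which are proved in Appendix \ref{app}. Section \ref{sec:limit} proves convergence and Section \ref{sec:converse} proves the converse. Section \ref{sec:compare} contains the comparison with vanishing entropy regularization.

\paragraph{Notations}
We write $\cP(E)$ for the probability measures on $E$. For finite $E$, $\|\cdot\|$ is the $\ell^1$ norm, $\mathcal H$ is the Shannon entropy and $\mathrm{KL}(\cdot\,|\,\cdot)$ is the relative entropy. Pinsker's inequality reads $\|\nu-\nu'\|^2\le2\,\mathrm{KL}(\nu|\nu')$. Laws on compact metric spaces converge weakly and are compared in the bounded Lipschitz metric. The index $N$ may run through any infinite set of integers.

\section{Problem Formulation}\label{sec:form}

Time runs over $\{0,\dots,T\}$. The major player has states in $S^0$ and actions in $A$, and the minor players have states in $S$. These sets are finite. The major player starts from a fixed state $x^0_0$. Her \emph{history} at time $t$ is $z_t=(x^0_0,a_0,\dots,a_{t-1},x^0_t)$, and its public part is the \emph{path} $u_t=(x^0_0,\dots,x^0_t)$. As in \cite{YZZZ}, she stops by taking an action that leads to an absorbing state, so both control and stopping are covered.

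Let $Y=(S\times\{0,1\})\cup\{\partial\}$. The \emph{record} of a minor player at time $t$ is a word $h_t=(y_0,\dots,y_t)\in Y^{t+1}$. The letter $(x,0)$ means that he continues in state $x$, the letter $(x,1)$ that he stops in state $x$, and $\partial$ that he stopped earlier. A record is \emph{active} if it is empty or ends in $S\times\{0\}$. We denote by $\rho_t\in\cP(Y^{t+1})$ the distribution of records in the population, with $\rho_{-1}$ the point mass at the empty word. It determines the earlier $\rho_s$ as marginals. It also determines the distributions of active and of stopping players used in \cite{YZZZ}.

\subsection{Transition Law}

With $N$ minor players, $\rho_t$ is the empirical distribution of their records. Period $t$ has three steps, of which the last two are omitted at $t=T$.
\begin{enumerate}
\item \emph{Population step.} The minor players move independently. A player with active record $h$ draws a state $x$ with probability $P_t(x|h,u_t,\rho_{t-1})$. He then stops with probability $\pi_j$, where $j=(h,x,u_t)$ is his \emph{information set}. Inactive players append $\partial$.
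\item \emph{Action step.} The major player observes the \emph{node} $(z_t,\rho_t)$ and draws $a_t$ with probability $\alpha(a_t|z_t,\rho_t)$.
\item \emph{State step.} Her next state is drawn with probability $P^0_{t+1}(x^0_{t+1}|u_t,a_t,\rho_t)$.
\end{enumerate}
We discard all histories, paths, records and information sets that need a transition whose probability vanishes identically in $\rho$. Let $W$ be the set of remaining paths of all lengths, and let $o=(x_0^0)$. Let $H(u)$ be the set of records that remain along $u$, and let $\cJ$ be the set of information sets. For a fixed $\eta\in(0,1/2)$, the strategies of a minor player form the cube
\[
\Pi=[\eta,1-\eta]^{\cJ}.
\]
We write $K^\pi_t(y|h,u,\rho)$ for the probability that the record $h$ is extended by the letter $y$ under $\pi$.

A \emph{scenario} is a pair $\gamma=(z_T,\rho_T)$ with $\rho_T\in\cP(H(u_T))$. We read it as the sequence of steps $\rho_0,a_0,x^0_1,\rho_1,\dots,\rho_T$. The set $\Gamma$ of scenarios is a finite disjoint union of simplices. For $u\in W$, the scenarios that pass through $u$ form an open and closed subset $\Gamma(u)$. When all minor players use $\pi$ and the major player uses $\alpha$, the scenario has a law $\mP^N$. We write $\mP^N_u=\mP^N(\cdot\,|\,\Gamma(u))$ whenever this is defined.

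\subsection{Objective Functionals}

At time $t$ a minor player receives $r_t(h_t,u_t,\rho_t)$. This is his continuation reward if $h_t$ ends with $(x,0)$, his stopping reward if it ends with $(x,1)$, and zero if it ends with $\partial$. He maximizes the expected sum. For a weight $\lambda\ge0$, the major player maximizes
\[
\mE\Big[\sum_{t<T}\big(f^0_t(u_t,a_t,\rho_t)+\lambda\mathcal H(\alpha(\cdot|z_t,\rho_t))\big)+g^0(u_T,\rho_T)\Big].
\]
The case $\lambda=0$ is the unregularized game. A \emph{Nash equilibrium} is a pair $(\pi,\alpha)$ such that $\alpha$ is optimal when all minor players use $\pi$, and no single minor player gains by using another element of $\Pi$.

Given $\pi$, the major player's problem is solved by the recursion $V^N_T=g^0$,
\begin{equation}\label{eq:dp}
\begin{split}
q^N_t(u,a,\rho)&=f^0_t(u,a,\rho)+\mE\big[V^N_{t+1}(u_{t+1},\rho_{t+1})\,\big|\,u_t=u,\ a_t=a,\ \rho_t=\rho\big],\\
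V^N_t(u,\rho)&=\lambda\log\sum_{a\in A}e^{q^N_t(u,a,\rho)/\lambda},
\end{split}
\end{equation}
where the last expression means $\max_a q^N_t$ if $\lambda=0$. Put $R^N_t=V^N_t-q^N_t$.

\begin{definition}[Finite-Player Equilibrium with Error]\label{def:eps}
Let $\eps\ge0$. A strategy $\alpha$ is \emph{$\eps$-logit} if the following holds for every action $a$ at every node of positive probability:
\[
\begin{cases}
|\lambda\log\alpha(a|z_t,\rho_t)+R^N_t(u_t,a,\rho_t)|\le\eps,&\text{if }\lambda>0,\\
\alpha(a|z_t,\rho_t)>0\ \Rightarrow\ R^N_t(u_t,a,\rho_t)\le\eps,&\text{if }\lambda=0.
\end{cases}
\]
The pair $(\pi,\alpha)$ is a \emph{$(\lambda,\eps)$-equilibrium} if $\alpha$ is $\eps$-logit and, conditionally on any path $u$ of positive probability, no minor player gains more than $\eps$ by changing his strategy from $u$ on.
\end{definition}

The optimal strategies of the major player are exactly the $0$-logit ones. A deviation of a minor player from $u$ on changes his expected reward by the probability of $u$ times the conditional gain. Hence Nash equilibria are exactly the $(\lambda,0)$-equilibria. For $\eps>0$ the notion is more demanding than the usual $\eps$-Nash property, which ignores rare paths. It does allow for small errors in the data: a strategy that is optimal for rewards within $\eps$ of the given ones is $2(T+1)\eps$-logit.

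\subsection{Major-Minor Mean Field Equilibrium}

In the mean field game the population step is replaced by its mean,
\[
\rho_t=\Phi^\pi_t(u_t,\rho_{t-1}),\qquad \Phi^\pi_t(u,\rho)(h,y):=\rho(h)K^\pi_t(y|h,u,\rho).
\]
Iterating this map along a path $u$ gives the \emph{flow} $\rho^\pi(u)$. Define $V^\pi$ and $q^\pi$ by \eqref{eq:dp} with $\lambda=0$ and with this deterministic step. The \emph{regret} of an action is $R^\pi_t=V^\pi_t-q^\pi_t\ge0$. It is defined at every population, not only along the flow.

Let $u$ be a path at time $t$ and let $\Lambda$ be a law on $\Gamma(u)$. For $\pi,\pi'\in\Pi$, set
\begin{equation}\label{eq:J}
J_u(\pi';\pi,\Lambda)=\int\sum_{h\in H(u_T)}\rho_T(h)\,L_t(h,u_T)\sum_{s=t}^Tr_s(h_s,u_s,\rho_s)\;\Lambda(d\gamma).
\end{equation}
Here $L_t$ is a product over the information sets $j$ that $(h,u_T)$ visits at times $s\ge t$. The factor is $\pi'_j/\pi_j$ if the player stops at $j$, and $(1-\pi'_j)/(1-\pi_j)$ if he continues. Suppose that under $\Lambda$ the population follows $\Phi^\pi$ from time $t$ on. Then $J_u$ is the usual reward of a representative player who draws his record from $\rho_{t-1}$, uses $\pi'$, and takes the scenario as given. The \emph{advantage of stopping} at $j=(h,x,u)$ is
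\[
D_j(\pi,\Lambda)=\frac{\partial}{\partial\pi'_j}J_u(\pi';\pi,\Lambda)\Big|_{\pi'=\pi}.
\]

\begin{definition}[Relaxed and Regularized Equilibrium]
A \emph{relaxed equilibrium} is a pair $(\pi,\alpha)$, with $\alpha$ a function of the path, such that $\alpha$ is optimal for the major player and $\pi$ is optimal for a representative minor player when $\rho_t=\rho^\pi(u_t)$ and $\lambda=0$. With $\lambda>0$ we speak of a \emph{$\lambda$-regularized equilibrium}. The \emph{outcome} of any equilibrium is the law of $(u_T,\rho_T)$.
\end{definition}

These are the notions of \cite{YZZZ} in the present model, except that we require the population to be generated by $\pi$ on null paths too.

We now measure how unlikely a scenario is. Put
\[
i^\pi_t(\gamma)=\mathrm{KL}\big(\rho_t\,\big|\,\Phi^\pi_t(u_t,\rho_{t-1})\big),\qquad I^\pi(\gamma)=\sum_{t\le T}i^\pi_t(\gamma),\qquad R^\pi(\gamma)=\sum_{t<T}R^\pi_t(u_t,a_t,\rho_t).
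\]
We drop $\pi$ when it is clear. The \emph{cost} of a scenario is $C_\kappa=I+R/\kappa$ for $0<\kappa<\infty$, and
\[
C_0=\begin{cases}I&\text{if }R=0,\\ \infty&\text{otherwise,}\end{cases}
\qquad
C_\infty=\begin{cases}R&\text{if }I=0,\\ \infty&\text{otherwise.}\end{cases}
\]
Let $c_\kappa(u)=\min_{\Gamma(u)}C_\kappa$. For $\kappa>0$ this is finite, and we put $\bar c_\kappa(u)=c_\kappa(u)$. For $\kappa=0$, an action that is only tied for best need never be played. For a path $u$ at time $t$ we therefore put
\[
\bar c_0(u)=\inf\{I(\gamma):\ \gamma\in\Gamma(u),\ a_s\text{ is the only action of zero regret at }(u_s,\rho_s)\text{ for all }s<t\}.
\]
Every initial segment can be continued at no further cost, so $c_0\le\bar c_0$. A path is \emph{explicable} if $\bar c_\kappa(u)<\infty$. The path $o$ is always explicable, with $\bar c_\kappa(o)=0$. We call $\pi$ \emph{nondegenerate} if $\bar c_0(u)=c_0(u)<\infty$ for all $u\in W$.

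\begin{definition}[Beliefs]\label{def:belief}
A \emph{$\delta$-perturbation} of $\pi$ is a finitely supported law $Q$ on $\Gamma$ such that, conditionally on any initial segment of positive probability, the next step satisfies the following.
\begin{itemize}
\item A population step has $i_t>\delta$ with probability at most $\delta$.
\item An action step has $R_t>\delta$ with probability at most $\delta$.
\item A state step has law $P^0$.
\end{itemize}
A \emph{$\kappa$-belief system} for $\pi$ is a family $\Lambda=(\Lambda_u)$ of laws on the sets $\Gamma(u)$, indexed by the explicable paths, with two properties.
\begin{enumerate}[(i)]
\item \emph{Consistency.} There are $\delta_k$-perturbations $Q^k$ with $\delta_k\to0$ such that $Q^k(\Gamma(u))>0$ and $Q^k(\cdot\,|\,\Gamma(u))\to\Lambda_u$ for all explicable $u$.
\item \emph{Least cost.} Each $\Lambda_u$ is supported on $\{C_\kappa\le\bar c_\kappa(u)\}$.
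\end{enumerate}
\end{definition}

Let $u$ be a path at time $t$. Consistency implies that, under $\Lambda_u$ and from time $t$ on, the population follows $\Phi^\pi$, the actions have zero regret, and the states follow $P^0$. The second property concerns the past. If $\kappa>0$ or $\pi$ is nondegenerate, it says that $\Lambda_u$ lives on the minimizers of $C_\kappa$ in $\Gamma(u)$.

\begin{definition}[$\kappa$-Equilibrium]\label{def:kappa}
A \emph{$\kappa$-equilibrium} is a pair $(\pi,\Lambda)$ such that $\Lambda$ is a $\kappa$-belief system for $\pi$, and $\pi$ maximizes $J_u(\cdot\,;\pi,\Lambda_u)$ over $\Pi$ for every explicable $u$. Its outcome is taken under $\Lambda_o$.

A strategy $\pi\in\{\eta,1-\eta\}^{\cJ}$ is a \emph{strict $\kappa$-equilibrium} if all paths are explicable and, for every $\kappa$-belief system for $\pi$ and every $j=(h,x,u)\in\cJ$,
\begin{equation}\label{eq:sign}
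D_j(\pi,\Lambda_u)>0\ \text{ if }\pi_j=1-\eta,\qquad D_j(\pi,\Lambda_u)<0\ \text{ if }\pi_j=\eta.
\end{equation}
\end{definition}

If the major player deviates to a null path $u$, the population she actually meets is $\rho^\pi(u)$. For $\kappa<\infty$, the minor players there may be optimizing against a different one.

\section{Technical Assumptions}\label{sec:ass}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}[\upshape(i)]
\item The kernels $P_t,P^0_t$ and the rewards $r_t,f^0_t,g^0$ are continuous in $\rho$.
\item As a function of $\rho$, each transition probability is either identically zero or everywhere positive.
\item The constant $\eta$ is positive and does not depend on $N$.
\end{enumerate}
\end{assumption}

Condition (iii) holds if, in each period, a private shock forces a player out with probability $\eta$ and another prevents him from leaving with probability $\eta$. It ensures that a single deviation cannot be recognized. Conditions (i) and (ii) allow the states to contain noisy private or public signals of the population.

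We record three lemmas. Their proofs are in Appendix \ref{app}.

\begin{lemma}\label{lem:cont}
The functions $i^\pi_t$ and $R^\pi_t$ are jointly continuous in $\pi$ and the scenario, and $C_\kappa$ is lower semicontinuous. The functions $J_u$ and $D_j$ are jointly continuous. As $N\to\infty$ and $\lambda\to0$, we have $R^N_t-R^\pi_t\to0$ uniformly in $(\pi,u,a,\rho)$.
\end{lemma}

\begin{lemma}\label{lem:minor}
Fix $N$, $\pi$ and $\alpha$.
\begin{enumerate}[\upshape(i)]
\item Let $u$ be a path at time $t$ of positive probability. If one minor player switches to $\pi'$ at time $t$, his expected reward from $t$ on, given $u$, is $J_u(\pi';\pi,\mP^N_u)$.
\item Let $D^N$ be the vector with entries $D_j(\pi,\mP^N_u)$, and with entries zero on null paths. No minor player has a profitable deviation if and only if $\pi=\proj_\Pi(\pi+D^N)$.
\end{enumerate}
Moreover, a Nash equilibrium exists for every $N$ and every $\lambda\ge0$.
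\end{lemma}

\begin{lemma}\label{lem:types}
Let $\pi^N\to\pi$. Let $\bar\mP^N$ be the law of the scenario when the minor players use $\pi^N$ and the actions are drawn uniformly.
\begin{enumerate}[\upshape(i)]
\item Given the past, a population step leads to a given $\rho_t$ with probability at most $e^{-Ni^\pi_t+o(N)}$, uniformly. Hence $\bar\mP^N(\{\gamma\})\le e^{-NI^\pi(\gamma)+o(N)}$ uniformly. Only polynomially many scenarios have positive probability.
\item Let $(z,\hat\rho)$ be a node at time $t$, and let $\hat I$ be the sum of its terms $i^\pi_s$, $s\le t$. There are radii $\tau_N\to0$ such that the event $E_N=\{z_t=z,\ \|\rho_t-\hat\rho\|\le\tau_N\}$ satisfies $\bar\mP^N(E_N)\ge e^{-N\hat I+o(N)}$. If $\hat I=0$, they can be chosen so that $\liminf\bar\mP^N(E_N)>0$.
\end{enumerate}
\end{lemma}

\section{Convergence of Finite-Player Equilibria}\label{sec:limit}

From now on, unless stated otherwise, we fix weights with
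\begin{equation}\label{eq:regime}
\lambda_N\ge0,\qquad\lambda_N\to0,\qquad N\lambda_N\to\kappa\in[0,\infty].
\end{equation}
The relevant speed is $\sigma_N=N$ if $\kappa<\infty$, and $\sigma_N=1/\lambda_N$ if $\kappa=\infty$. The first result uses no optimality of the minor players.

\begin{proposition}\label{prop:ld}
Let $\pi^N\to\pi$, and let $\alpha^N$ be $\eps_N$-logit against $\pi^N$, where $\eps_N\to0$.
\begin{enumerate}[\upshape(i)]
\item For closed $F\subset\Gamma$, $\ \limsup\sigma_N^{-1}\log\mP^N(F)\le-\min_FC_\kappa$.
\item For $u\in W$, $\ \liminf\sigma_N^{-1}\log\mP^N(\Gamma(u))\ge-\bar c_\kappa(u)$.
\item Every limit point of the family $(\mP^N_u)$, indexed by the explicable paths, is a $\kappa$-belief system for $\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
The density of $\mP^N$ with respect to $\bar\mP^N$ is $\prod_{t<T}|A|\,\alpha^N(a_t|z_t,\rho_t)$, which is at most $|A|^T$. If $\lambda_N>0$, every action has positive probability, and Lemma \ref{lem:cont} gives
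\begin{equation}\label{eq:logit}
\alpha^N(a|z_t,\rho_t)=\exp\big(-(R_t(u_t,a,\rho_t)+o(1))/\lambda_N\big)
\end{equation}
uniformly. If $\lambda_N=0$, only actions of regret $o(1)$ are played.

(i) For $0<\kappa<\infty$, Lemma \ref{lem:types}(i) and \eqref{eq:logit} give $\mP^N(\{\gamma\})\le e^{-NC_\kappa(\gamma)+o(N)}$, and we sum over polynomially many scenarios. For the other cases fix $\theta>0$. If $\kappa=0$, then
\[
\mP^N(F)\le|A|^T\,\bar\mP^N(F\cap\{R\le\theta\})+e^{-(\theta-o(1))/\lambda_N},
\]
where the last term is zero if $\lambda_N=0$. It is negligible at speed $N$, so the upper limit is at most $-\min_{F\cap\{R\le\theta\}}I$. If $\kappa=\infty$, then
\[
\mP^N(F)\le|A|^T\,\bar\mP^N(I>\theta)+\exp\Big(-\big(\min_{F\cap\{I\le\theta\}}R-o(1)\big)\big/\lambda_N\Big).
\]
The first term is at most $e^{-N\theta+o(N)}$, which is negligible at speed $1/\lambda_N$. In both cases we let $\theta\downarrow0$ and use compactness.

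(ii) Let $u$ be an explicable path at time $t$. If $\kappa>0$, let $\gamma$ minimize $C_\kappa$ in $\Gamma(u)$. If $\kappa=0$, let $\gamma$ be any scenario in the definition of $\bar c_0(u)$. Let $E_N\subset\Gamma(u)$ be the event of Lemma \ref{lem:types}(ii) for the node of $\gamma$ at time $t$. Then
\begin{equation}\label{eq:lower}
\mP^N(E_N)\ge\bar\mP^N(E_N)\,\min\prod_{s<t}\alpha^N(a_s|z_s,\rho_s),
\end{equation}
where the minimum runs over the empirical distributions in $E_N$. For $\kappa>0$ the product is at least $e^{-(R(\gamma)+o(1))/\lambda_N}$. This gives the claim; for $\kappa=\infty$ we use $I(\gamma)=0$. For $\kappa=0$, all actions other than $a_s$ have regret bounded away from zero on $E_N$. By induction on $s$, the nodes in question have positive probability and each factor tends to one. So the lower limit is at least $-I(\gamma)$.

(iii) Fix $\delta>0$. By Lemma \ref{lem:types}(i), a population step has $i_t>\delta$ with conditional probability at most $e^{-N\delta+o(N)}$. The conditional probability of an action with $R_t>\delta$ also tends to zero uniformly. Thus $\mP^N$ is a $\delta_N$-perturbation of $\pi$ for some $\delta_N\to0$, and every limit point $\Lambda$ is consistent. Suppose that $C_\kappa(\gamma)>\bar c_\kappa(u)$. Then $\gamma$ has a closed neighborhood $F$ with $\min_FC_\kappa>\bar c_\kappa(u)$. By (i) and (ii), $\mP^N_u(F)\to0$, so $\gamma\notin\supp\Lambda_u$.
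\end{proof}

\begin{theorem}\label{thm:limit}
Let Assumption \ref{ass} and \eqref{eq:regime} hold. Let $(\pi^N,\alpha^N)$ be $(\lambda_N,\eps_N)$-equilibria with $\eps_N\to0$, for instance Nash equilibria. Then every subsequence has a further subsequence along which
\[
\pi^N\to\pi\quad\text{and}\quad\mP^N_u\to\Lambda_u\ \text{ for every explicable }u,
\]
where $(\pi,\Lambda)$ is a $\kappa$-equilibrium. In particular, a $\kappa$-equilibrium exists for every $\kappa\in[0,\infty]$.
\end{theorem}

\begin{proof}
By compactness we may assume that $\pi^N\to\pi$. By Proposition \ref{prop:ld}(ii), the explicable paths have positive probability for large $N$. Along a further subsequence, the laws $\mP^N_u$ converge to a $\kappa$-belief system $\Lambda$. Lemma \ref{lem:minor}(i) gives
\[
J_u(\pi';\pi^N,\mP^N_u)\le J_u(\pi^N;\pi^N,\mP^N_u)+\eps_N\qquad\text{for all }\pi'\in\Pi,
\]
and Lemma \ref{lem:cont} lets us pass to the limit. The last assertion follows because Nash equilibria exist.
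\end{proof}

\begin{theorem}\label{thm:strict}
Let Assumption \ref{ass} and \eqref{eq:regime} hold, and let $\pi$ be a strict $\kappa$-equilibrium. For all large $N$, the strategy $\pi$ and any optimal response of the major player form a Nash equilibrium.
\end{theorem}

\begin{proof}
Suppose that this fails along a subsequence. By Proposition \ref{prop:ld}, all paths eventually have positive probability, and we may assume that $(\mP^N_u)$ converges to a $\kappa$-belief system. Then $D^N$ eventually has the signs \eqref{eq:sign}. This contradicts Lemma \ref{lem:minor}(ii).
\end{proof}

We next place the equilibria of \cite{YZZZ} in this picture.

\begin{proposition}\label{prop:relaxed}
\begin{enumerate}[\upshape(i)]
\item The outcome of a $\kappa$-equilibrium is the outcome of a relaxed equilibrium.
\item As $\lambda\to0$, every limit point of $\lambda$-regularized equilibria, taken together with their conditional laws on the sets $\Gamma(u)$, is an $\infty$-equilibrium.
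\end{enumerate}
\end{proposition}

\begin{proof}
(i) Under $\Lambda_o$ we have $I=R=0$. So the population is the flow $\rho^\pi$ and all actions are optimal. Let $\alpha(\cdot|u)$ be the conditional law of the action given the path $u$, and take any optimal action on null paths. Then $\alpha$ is optimal and reproduces the law of $u_T$. Optimality of $\pi$ is the condition at $u=o$.

(ii) Let $\pi^\lambda\to\pi$. The scenario law has the flow $\rho^{\pi^\lambda}$, and its action probabilities satisfy \eqref{eq:logit}. It is therefore a $\delta$-perturbation of $\pi$ with $\delta\to0$. Given $u$, it concentrates on the histories of least regret along $\rho^\pi$. Every path has positive probability, so $\pi^\lambda$ is optimal given each path, and we pass to the limit as before.
\end{proof}

\section{Realization of $\kappa$-Equilibria}\label{sec:converse}

We now show that Definition \ref{def:kappa} omits no restriction. The cost may have many minimizers, and their relative weights depend on subexponential factors. We cannot alter the law of the population, so the major player has to supply these weights. She will favor slightly some scenarios that are just cheaper than a minimizer, and then complete them in a prescribed way.

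\begin{theorem}\label{thm:converse}
Let Assumption \ref{ass} and \eqref{eq:regime} hold, and let $(\pi,\Lambda)$ be a $\kappa$-equilibrium. If $\kappa=0$, assume that $\pi$ is nondegenerate. Then there are $\eps_N\to0$ and strategies $\alpha^N$ such that, for large $N$, $(\pi,\alpha^N)$ is a $(\lambda_N,\eps_N)$-equilibrium, and $\mP^N_u\to\Lambda_u$ for every $u\in W$.
\end{theorem}

\begin{proof}
All minor players use $\pi$, and we write $\sigma=\sigma_N$. Fix $\theta>0$. We shall construct strategies $\alpha^N$ that, for large $N$, are $\theta$-logit and make every $\mP^N_u$ well defined and within $\theta$ of $\Lambda_u$. A diagonal argument then gives $\mP^N_u\to\Lambda_u$ with a vanishing logit error. By Lemmas \ref{lem:cont} and \ref{lem:minor}(i), the conditional gains of the minor players also vanish, which proves the theorem.

Let $0=v_0<v_1<\dots<v_M$ be the values of $c_\kappa=\bar c_\kappa$ on $W$. A path has \emph{level} $\ell$ if $c_\kappa(u)=v_\ell$. We use small parameters
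\[
\beta_M\gg\beta_{M-1}\gg\dots\gg\beta_0\gg\beta'>0,
\]
chosen in this order, with $\beta_M$ less than every gap $v_{\ell+1}-v_\ell$. The symbol $\omega(\beta)$ denotes a nondecreasing function that tends to zero with $\beta$ and depends only on the data, $\pi$ and $\kappa$. It may change from line to line.

We need a uniform version of Proposition \ref{prop:ld}(i). For every $\beta>0$ there is $\eps>0$ such that, for large $N$, every $\eps$-logit strategy satisfies
\begin{equation}\label{eq:unif}
\mP^N(\Gamma(u))\le e^{-\sigma(c_\kappa(u)-\beta)}\qquad\text{for all }u\in W.
\end{equation}
Otherwise there would be $N_k\to\infty$ and $1/k$-logit strategies contradicting that proposition.

\medskip\noindent\textit{Step 1. Seeds.}
We give each step of a scenario a \emph{price}.
\begin{itemize}
\item A population step has price $i_t$ if $\kappa<\infty$. If $\kappa=\infty$, its price is $0$ when $i_t\le\beta'$ and $\infty$ otherwise.
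\item An action step has price $R_t/\kappa$ if $0<\kappa<\infty$, and $R_t$ if $\kappa=\infty$. If $\kappa=0$, its price is $0$ when $R_t\le\beta'$ and $\infty$ otherwise.
\item A state step has price $0$.
\end{itemize}
The price of an initial segment is the sum over its steps.

Let $Q=Q^k$ be a perturbation from Definition \ref{def:belief}(i), with $k$ large. For $\ell\ge1$, an \emph{$\ell$-seed} is an initial segment $\xi$ with $Q(\xi)>0$ whose price lies in $(v_\ell-\beta_\ell,v_\ell+\beta_\ell]$, and whose proper initial segments have price at most $v_\ell-\beta_\ell$. The only $0$-seed is the empty segment.

For an $\ell$-seed $\xi$, let $Q_\xi$ be the following law on $\Gamma$. It starts with $\xi$ and continues by the one-step conditional laws of $Q$, each conditioned to have price at most $2\beta_\ell$. For large $k$, each conditioning event has probability at least $1-\delta_k$. Put
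\[
Q_\ell=\sum_{\ell\text{-seeds }\xi}Q(\xi)\,Q_\xi .
\]
Let $G_\ell$ be the set of scenarios made of an $\ell$-seed followed by steps of price at most $2\beta_\ell$. The density of $Q_\ell$ with respect to $Q$ lies in $[1,(1-\delta_k)^{-2T-1}]$ on $G_\ell$ and vanishes elsewhere.

If $u$ has level $\ell$, then $C_\kappa=v_\ell$ on $\supp\Lambda_u$. Hence, on an open neighborhood of this support that does not depend on $k$, the total price differs from $v_\ell$ by less than $\beta_\ell$. Every scenario in that neighborhood with positive $Q$-probability belongs to $G_\ell$. It follows that $Q_\ell(\cdot\,|\,\Gamma(u))\to\Lambda_u$ as $k\to\infty$. Once the $\beta$'s are chosen, we fix $k$ so that
\begin{equation}\label{eq:Ql}
Q_\ell(\Gamma(u))>0\quad\text{and}\quad Q_\ell(\cdot\,|\,\Gamma(u))\text{ is within }\theta/2\text{ of }\Lambda_u
\end{equation}
for every $\ell$ and every $u$ of level $\ell$. There are finitely many seeds.

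\medskip\noindent\textit{Step 2. Trigger nodes.}
Let $\xi$ be an $\ell$-seed with $\ell\ge1$. It ends at some time $s$, with either $\rho_s$ or $a_s$. We attach to it a node $(z_s,\hat\rho_s)$ as follows.
\begin{itemize}
\item If $\kappa<\infty$ and $\xi$ ends with $a_s$, let $\hat\rho_s=\rho_s$. This case does not occur for $\kappa=0$.
\item If $\kappa<\infty$ and $\xi$ ends with $\rho_s$, move $\rho_s$ along the segment toward $\Phi^\pi_s(u_s,\rho_{s-1})$ until the price of $\xi$ first equals $v_\ell-\beta_\ell$. Call the result $\hat\rho_s$. Earlier marginals do not change. The required reduction $d$ satisfies $d\le\min\{i_s,2\beta_\ell\}$. By convexity of relative entropy, a fraction $d/i_s$ of the segment suffices. By Pinsker's inequality, $\|\hat\rho_s-\rho_s\|\le(d/i_s)\sqrt{2i_s}\le2\sqrt{\beta_\ell}$.
\item If $\kappa=\infty$, then $\xi$ ends with $a_s$, and we let $\hat\rho_s=\rho^\pi(u_s)$. All population steps of $\xi$ have $i_t\le\beta'$, so $\|\hat\rho_s-\rho_s\|\le\omega(\beta')$. We take $\beta'$ so small that this replacement changes the regrets along $\xi$ by at most $\beta_0/4$ in total.
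\end{itemize}
Let $b_\xi$ be the price of this node. In all cases $b_\xi\le v_\ell-\frac34\beta_\ell$. If $\xi$ ends with $a_s$, the price of $a_s$ at $\hat\rho_s$ is at most $v_\ell+2\beta_\ell-b_\xi$.

For $t>s$, define the \emph{reference flow} of $\xi$ along each path by $\hat\rho_t=\Phi^\pi_t(u_t,\hat\rho_{t-1})$. The reference flow of the $0$-seed is $\rho^\pi$. Pinsker's inequality and uniform continuity give, for every $\ell$-seed,
\begin{equation}\label{eq:close}
\|\rho_t-\hat\rho_t\|\le\omega(\beta_\ell)\quad Q_\xi\text{-almost surely, from the end of }\xi\text{ on.}
\end{equation}

\medskip\noindent\textit{Step 3. The strategy.}
We first define a \emph{base rule}. If $\kappa>0$, it plays $a$ with probability proportional to $e^{-R_t/\lambda_N}$. If $\kappa=0$, it uses the weights $e^{-(R_t-2\beta')^+/\lambda_N}$, which for $\lambda_N=0$ mean the indicator of $\{R_t\le2\beta'\}$. The base rule is $(2\beta'+o(1))$-logit. Let $E^N_\xi$ be the event of Lemma \ref{lem:types}(ii) for the trigger node of $\xi$. As in \eqref{eq:lower}, its probability under the base rule is at least $e^{-\sigma(b_\xi+o(1))}$.

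The major player privately keeps a \emph{mode}, which is either ``base'' or a seed. Before time $0$ she takes the $0$-seed as her mode with probability $1-1/\sigma$, and the base mode otherwise. In base mode she uses the base rule, with one exception. When $E^N_\xi$ occurs for an $\ell$-seed $\xi$ with $\ell\ge1$, she first switches permanently to mode $\xi$ with probability $p^N_\xi$. These probabilities are chosen, recursively in time, so that
\begin{equation}\label{eq:mass}
\text{mode $\xi$ is entered with probability }\ Q(\xi)\,e^{-\sigma(v_\ell-\beta_\ell/2)}.
\end{equation}
To see that this is possible, suppose that the earlier switching probabilities tend to zero. Then $E^N_\xi$ is reached in base mode with probability at least $\sigma^{-1}(1-o(1))e^{-\sigma(b_\xi+o(1))}$. Therefore
\begin{equation}\label{eq:p}
p^N_\xi\le e^{-\sigma(v_\ell-\beta_\ell/2-b_\xi-o(1))}\le e^{-\sigma(\beta_\ell/4-o(1))}\to0.
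\end{equation}
In particular, there is no conflict when several of the events occur together.

In mode $\xi$, of level $\ell$, she acts as follows at time $t$. If $Q_\xi$ charges $z_t$ and $\|\rho_t-\hat\rho_t\|\le\beta_\ell$, then with probability $1-1/\sigma$ she draws her action from the conditional law of $a_t$ given $z_t$ under $Q_\xi$. In all other cases she uses the base rule.

Let $\alpha^N$ be the conditional law of her action given the node. The transitions do not depend on the mode, so $\alpha^N$ produces the same law of the scenario.

We claim that $\alpha^N$ is $\omega(\beta_M)$-logit for large $N$. The logit bounds are preserved by averaging, so it suffices to check them conditionally on the mode with which she arrives at the node. Each action has at least $1/\sigma$ times its base probability, and $\lambda_N\log\sigma\to0$. This gives the lower bound. For the upper bound, only actions drawn from some $Q_\xi$ need attention, and there are two kinds.
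\begin{itemize}
\item An action after the end of $\xi$ has price at most $2\beta_\ell$ at a population within $\omega(\beta_\ell)$ of the observed one, by \eqref{eq:close}. Its regret is then at most $\omega(\beta_\ell)$, so any probability is allowed.
\item The last action of $\xi$, if $\xi$ ends with one, gains probability at most $p^N_\xi$. Here $\kappa>0$. By Step 2, the exponent $v_\ell-\beta_\ell/2-b_\xi$ in \eqref{eq:p} is at least the price of this action minus $\frac52\beta_\ell$. Hence $\lambda_N\log p^N_\xi\le-R_s+\omega(\beta_\ell)$.
\end{itemize}
This proves the claim. For $\ell\ge1$, the same argument shows that the strategy becomes $\omega(\beta_{\ell-1})$-logit if all switches to modes of level at least $\ell$ are suppressed.

\medskip\noindent\textit{Step 4. The beliefs.}
Condition on entering mode $\xi$, of level $\ell$. By the law of large numbers, the law of the scenario converges to a law $\hat Q_\xi$. Under it, the population is the reference flow, the actions have the same conditional laws given $z_t$ as under $Q_\xi$, and the states follow $P^0(\cdot|u_t,a_t,\hat\rho_t)$.

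Under $Q_\xi$, the law of the next state given $(z_t,a_t)$ is an average of $P^0(\cdot|u_t,a_t,\rho_t)$ over populations satisfying \eqref{eq:close}. By Assumption \ref{ass}, $Q_\xi$ and $\hat Q_\xi$ thus charge the same histories, with probabilities whose ratio lies between $e^{-\omega(\beta_\ell)}$ and $e^{\omega(\beta_\ell)}$. Let $\hat Q_\ell=\sum_\xi Q(\xi)\hat Q_\xi$, summed over the $\ell$-seeds, and let $u$ have level $\ell$. By \eqref{eq:Ql} and \eqref{eq:close}, $\hat Q_\ell(\Gamma(u))>0$, and $\hat Q_\ell(\cdot\,|\,\Gamma(u))$ is within $\theta/2+\omega(\beta_\ell)$ of $\Lambda_u$.

It remains to see that, given $u$, the final mode has level $\ell$ with probability tending to one. For $\ell=0$, all other modes together have probability $1/\sigma$. For $\ell\ge1$, by \eqref{eq:mass}, the modes of level $\ell$ give $\Gamma(u)$ the mass
\[
\big(\hat Q_\ell(\Gamma(u))+o(1)\big)\,e^{-\sigma(v_\ell-\beta_\ell/2)}.
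\]
The modes of higher level have total probability $O(e^{-\sigma v_\ell})$. The base mode and the modes of lower level give $\Gamma(u)$ at most the mass it has when all switches to levels at least $\ell$ are suppressed. That strategy is $\omega(\beta_{\ell-1})$-logit. By \eqref{eq:unif}, this mass is at most $e^{-\sigma(v_\ell-\beta_\ell/4)}$, provided $\beta_{\ell-1}$ is small enough in terms of $\beta_\ell$. Both contributions are negligible.

Hence $\mP^N_u\to\hat Q_\ell(\cdot\,|\,\Gamma(u))$. Choosing $\beta_M$ with $\omega(\beta_M)<\theta/2$ completes the construction.
\end{proof}

\section{Comparison with Vanishing Entropy Regularization}\label{sec:compare}

\subsection{Two games with a critical value of $\kappa$}

Let $T=1$ and $\eta=1/5$, and let $S$ be a single point. The major player either stops ($a_0=1$) or does not ($a_0=0$), and $x^0_1=a_0$. Let $w$ be the mass of minor players who continue at time $0$, and let $n$ be the mass who stop at time $1$. The major player receives
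\[
a_0\,(2/5-n).
\]
At time $0$, a minor player receives $2$ if he continues and $0$ if he stops. At time $1$, continuing pays $0$. Stopping pays $-1$ if $a_0=0$, and pays $G$ if $a_0=1$, where
\[
G=2/3-w\quad\text{in Game A},\qquad G=n-1/2\quad\text{in Game B}.
\]
One may think of a bank that decides whether to ask for support, which is worth $2/5$ less the withdrawals that follow. After such a request, depositors in Game A want to leave if fewer than two thirds remain. In Game B they want to leave if more than half leave.

Continuing is dominant at time $0$ and after $a_0=0$. So the only unknown is the probability $p\in[1/5,4/5]$ of stopping after $a_0=1$. Along the flow, $w=4/5$ and $n=4p/5$. In the limit, the major player therefore stops if $p<1/2$ and does not stop if $p>1/2$. Put
\[
\kappa_A=\frac{4}{5\log2},\qquad\kappa_B=\frac{4}{5\log(12/5)}.
\]

\begin{theorem}\label{thm:examples}
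Let \eqref{eq:regime} hold.
\begin{enumerate}[\upshape(i)]
\item In Game A, for every $\lambda>0$, the unique $\lambda$-regularized equilibrium has $p=1/5$. If $\kappa>\kappa_A$, all Nash equilibria have $p=1/5$ for large $N$. If $\kappa<\kappa_A$, then $p=4/5$ gives a Nash equilibrium for all large $N$, and the set of limit points of $p$ along Nash equilibria is
\[
\big\{1/5,\ \max\{3/5,\kappa\log2\},\ 4/5\big\}.
\]
\item In Game B, $p=4/5$ gives a $\lambda$-regularized equilibrium for every $\lambda>0$. If $\kappa>\kappa_B$, it gives a Nash equilibrium for all large $N$. If $\kappa<\kappa_B$, all Nash equilibria have $p=1/5$ for large $N$.
\item Let $\lambda_N=0$. After any sufficiently small uniform perturbation of the rewards, the assertions on regularized equilibria still hold. Moreover, for large $N$, $p=4/5$ still gives a Nash equilibrium of Game A, and all Nash equilibria of Game B still have $p=1/5$.
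\end{enumerate}
\end{theorem}

\begin{proof}
In a regularized equilibrium the major player stops with positive probability, and $w=4/5$. In Game A this gives $G<0$. In Game B it gives $G=16/25-1/2>0$ at $p=4/5$. These strict inequalities prove all the assertions on regularized equilibria.

The regret of stopping is $(pw-2/5)^+$. A scenario of least cost through $a_0=1$ thus has $n=pw$, where $w$ minimizes the strictly convex function
\[
w\log\frac{w}{4/5}+(1-w)\log\frac{1-w}{1/5}+\frac1\kappa\Big(pw-\frac25\Big)^+.
\]
The minimizer is
\begin{equation}\label{eq:w}
w_\kappa(p)=\frac45\ \text{ for }p\le\frac12,\qquad
w_\kappa(p)=\max\Big\{\frac{2}{5p},\ \frac{4}{4+e^{p/\kappa}}\Big\}\ \text{ for }p>\frac12.
\end{equation}
This formula also holds for $\kappa=\infty$. It holds for $\kappa=0$ with the second entry of the maximum equal to zero. In that case $\bar c_0=c_0<\infty$ on this path, because $\{pw\le2/5\}$ is the closure of $\{pw<2/5\}$.

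The belief after $a_0=1$ is therefore unique. The advantage of stopping there is the continuous function
\[
D(p)=w\,G\quad\text{evaluated at }w=w_\kappa(p),\ n=p\,w_\kappa(p).
\]
Proposition \ref{prop:ld} applies to every convergent sequence $p^N$. Hence the finite-player advantage converges to $D$, uniformly in $p$ and over all $\eps_N$-logit strategies, for any $\eps_N\to0$.

In Game A, let $\bar p=\max\{3/5,\kappa\log2\}$. By \eqref{eq:w}, $D(p)$ has the sign of $p-\bar p$. If $\kappa>\kappa_A$, then $D<0$ on $[1/5,4/5]$, and Lemma \ref{lem:minor}(ii) forces $p=1/5$ for large $N$. If $\kappa<\kappa_A$, both endpoints give Nash equilibria for large $N$, and the only other possible limit point is $\bar p$. For positive weights the finite-player advantage is continuous in $p$, so it has zeros tending to $\bar p$. If $\lambda_N=0$, we apply this to all weights in $(0,N^{-2}]$ and let the weight tend to zero with $N$ fixed. This proves (i).

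In Game B, \eqref{eq:w} shows that $D(p)$ has the sign of $\varphi(p)=8p-4-e^{p/\kappa}$; for $\kappa=0$ it is negative. Suppose that $\varphi(p)\ge0$. Then $p\ge5/8$ and $e^{p/\kappa}\le12/5$, so $1/\kappa<8/5$ and $\varphi'(p)>0$. Therefore $\varphi<0$ on the whole interval as soon as $\varphi(4/5)<0$, that is, for $\kappa<\kappa_B$. For $\kappa>\kappa_B$ we have $\varphi(4/5)>0$. This proves (ii).

Finally, perturb the rewards by at most $\eps$. The dominant choices remain dominant. An optimal strategy of the major player is $4\eps$-logit in the unperturbed game, and the advantage changes by $O(\eps)$. For $\kappa=0$ we have $D(4/5)>0$ in Game A and $\max D<0$ in Game B. By the uniform convergence above, these signs persist for all small $\eps$ and large $N$. This proves (iii).
\end{proof}

Both effects have a simple reading at $\kappa=0$ and $p=4/5$. The bank would ask for support only if at most half of the depositors remained. In Game A this justifies the run that deters the request. In Game B it tells the depositors that the run will be too small to join.

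\begin{remark}
Noisy observation of the population does not remove the additional equilibrium of Game A. Let the state of a minor player at time $1$ be a signal whose law has full support and depends continuously on $w$. Suppose that he stops after $a_0=1$ with probability $4/5$, whatever the signal. The scenario of least cost still has $w=w_\kappa(4/5)$. So this is a strict $\kappa$-equilibrium for $\kappa<\kappa_A$, however precise the signal is. If $w$ were observed exactly, the minor players would continue at $w=4/5$ and the major player would stop. This discontinuity is akin to the one found by Bagwell \cite{Bagwell}.
\end{remark}

\subsection{Outcomes that survive in every regime}

In Game A the unique regularized outcome acquires competitors, but it is not destroyed. The next result shows that this is general. The argument is in the spirit of strategic stability \cite{KM}.

\begin{theorem}\label{thm:survive}
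Let Assumption \ref{ass} hold. Suppose that all $\infty$-equilibria have the same outcome $\nu$, and that $\nu$ is isolated among the outcomes of relaxed equilibria. Then, for every sequence $0\le\lambda_N\to0$, there are Nash equilibria whose outcomes converge to $\nu$.
\end{theorem}

\begin{proof}
Let $\lambda'_N=\max\{\lambda_N,N^{-1/2}\}$. Let $\theta>0$ be so small that no relaxed equilibrium has its outcome at distance exactly $\theta$ from $\nu$. We apply Theorem \ref{thm:limit} and Proposition \ref{prop:relaxed}(i) along subsequences. They show that, for large $N$, no Nash equilibrium with weight at most $\lambda'_N$ has its outcome at distance $\theta$ from $\nu$. Since $N\lambda'_N\to\infty$, they also show that all equilibria with weight $\lambda'_N$ have outcomes at distance less than $\theta$.

Fix such an $N$ and let $0<\lambda<\lambda'_N$. Browder's theorem \cite{Browder} states that, for a continuous map $F:[\lambda,\lambda'_N]\times\Pi\to\Pi$, the set $\{(s,\pi):F(s,\pi)=\pi\}$ has a connected subset that meets both ends. We apply it to the map of Lemma \ref{lem:minor}(ii), with the major player responding optimally at weight $s$. The outcome is continuous on this connected set, so it stays within $\theta$ of $\nu$. Thus there is an equilibrium with outcome within $\theta$ of $\nu$ for every weight in $(0,\lambda'_N]$. By letting the weight tend to zero, there is also one for weight zero. As $\theta$ is arbitrarily small, the theorem follows.
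\end{proof}

\subsection{Rewards that the mean field game cannot see}

Call a relaxed equilibrium $(\pi,\alpha)$ \emph{strict on its path} if $\pi\in\{\eta,1-\eta\}^{\cJ}$ and two conditions hold at every path $u$ of positive probability. First, the major player has a unique optimal action at $\rho^\pi(u)$, if she still has to move. Second, \eqref{eq:sign} holds under the conditional law of the scenario given $u$. No optimality of the minor players is required on null paths.

\begin{theorem}\label{thm:anything}
Let Assumption \ref{ass} and \eqref{eq:regime} hold with $\kappa<\infty$, and let $(\pi,\alpha)$ be strict on its path. Add to each minor player's initial state an independent fair coin, and let $\zeta$ be the fraction of heads. There are $\delta>0$ and a continuous change of the rewards, vanishing where $|\zeta-1/2|\le\delta$, after which $\pi$ is a strict $\kappa$-equilibrium. In the changed game, $\pi$ therefore gives a Nash equilibrium for all large $N$.
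\end{theorem}

Every flow has $\zeta=1/2$, whatever the strategy. So the change affects neither the mean field game nor its regularizations.

\begin{proof}
Note that $\zeta$ is a function of $\rho_0$ and does not change with time. Let $B$ be a large constant. For each sequence $\mathbf a\in A^T$, take a continuous function $\chi_{\mathbf a}$ with values in $[0,1]$ that attains the value $1$. Choose their supports to be disjoint subsets of $(\frac12+2\delta,\frac12+3\delta)$. Add
\[
B\sum_{\mathbf a}\chi_{\mathbf a}(\zeta)\mathbf 1_{\{a=\mathbf a_t\}}
\]
to $f^0_t$. Where $\chi_{\mathbf a}(\zeta)=1$, the only optimal action at time $t$ is $\mathbf a_t$. Every path can be reached by some $\mathbf a$. Using scenarios in which only the coins are atypical, we obtain
\[
\bar c_\kappa(u)\le k(\delta)\quad\text{for all }u\in W,
\]
where $k(\delta)$ is the relative entropy of a coin with bias $\frac12+3\delta$ with respect to a fair one. It tends to zero with $\delta$.

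Next, let $\chi$ be continuous with values in $[0,1]$, equal to $0$ for $|\zeta-\frac12|\le\delta$ and to $1$ for $|\zeta-\frac12|\ge2\delta$. Let $s_j=1$ if $\pi_j=1-\eta$, and $s_j=-1$ otherwise. To the reward for the decision $e\in\{0,1\}$ at $j$, add $B\chi(\zeta)s_j(e-\pi_j)$. This bonus has mean zero under $\pi$. Consider a scenario that follows $\Phi^\pi$ from the time of $j$ on, and let $m_j$ be the mass of players at $j$. The bonuses add $B\chi(\zeta)s_jm_j$ to $D_j$. The original rewards contribute at most a constant times $m_j$. For large $B$, the sign \eqref{eq:sign} therefore holds whenever $\chi(\zeta)=1$ and $m_j>0$.

Let $\Lambda$ be a $\kappa$-belief system in the changed game. If $u$ has positive probability under $(\pi,\alpha)$, then $\bar c_\kappa(u)=0$. So $\Lambda_u$ is the conditional law in the given equilibrium, with $\zeta=1/2$, and \eqref{eq:sign} holds by hypothesis.

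Now let $u$ be a null path and let $\gamma\in\supp\Lambda_u$. Then $I(\gamma)\le k(\delta)$ and $R(\gamma)\le\kappa k(\delta)$. For small $\delta$, the population of $\gamma$ is close to the flow, so all the masses $m_j$ are positive. Suppose that $|\zeta-\frac12|\le2\delta$. Then the regrets along $\gamma$ are those of the original game. Since $u$ is null, $\gamma$ has a first action that differs from the one prescribed by $\alpha$. By strictness and continuity, its regret is bounded below by a positive constant that does not depend on $\delta$. This is impossible for small $\delta$. Hence $\chi(\zeta)=1$ on $\supp\Lambda_u$, and \eqref{eq:sign} holds. The last assertion is Theorem \ref{thm:strict}.
\end{proof}

\appendix
\section{Proofs of Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
We have
\[
i^\pi_t=\mathcal H(\rho_{t-1})-\mathcal H(\rho_t)-\sum_{(h,y)\in H(u_t)}\rho_t(h,y)\log K^\pi_t(y|h,u_t,\rho_{t-1}).
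\]
By Assumption \ref{ass}, the kernels in this sum are continuous and bounded away from zero. So $i^\pi_t$ is continuous. The functions $V^\pi_t$, $q^\pi_t$ and $R^\pi_t$ are jointly continuous by backward induction. Lower semicontinuity of $C_\kappa$ follows. Since $\eta>0$, the integrand of \eqref{eq:J} and its derivatives in $\pi'$ are continuous on the compact set $\Pi\times\Pi\times\Gamma(u)$. This gives the continuity of $J_u$ and $D_j$.

Given the past, $\rho_t$ is an average of $N$ independent point masses with mean $\Phi^\pi_t(u_t,\rho_{t-1})$. Hence
\begin{equation}\label{eq:lln}
\mE\big[\,\|\rho_t-\Phi^\pi_t(u_t,\rho_{t-1})\|\ \big|\ \text{past}\,\big]\le|Y|^{t+1}N^{-1/2}.
\end{equation}
Also, $\lambda\log\sum_ae^{q_a/\lambda}$ differs from $\max_aq_a$ by at most $\lambda\log|A|$. Uniform continuity of $V^\pi_{t+1}$ and backward induction now show that $q^N_t-q^\pi_t$ and $V^N_t-V^\pi_t$ tend to zero uniformly.
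\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:minor}]
(i) Let player $1$ switch to $\pi'$ at time $t$. This does not affect the probability of $u$. It multiplies the probability of each complete play by $L_t(h^1,u_T)$, where $h^1$ is his record. His conditional reward is therefore
\[
\mE\Big[L_t(h^1,u_T)\sum_{s\ge t}r_s(h^1_s,u_s,\rho_s)\ \Big|\ \Gamma(u)\Big],
\]
computed when everybody uses $\pi$. That law is invariant under permutations of the minor players. So the conditional law of $h^1$ given the scenario is $\rho_T$, and we obtain \eqref{eq:J}. This identity is exact: it includes his influence on the major player.

(ii) A minor player faces a finite decision problem with perfect recall. Since $\eta>0$, the information sets of positive probability do not depend on his strategy. By (i), $D^N_j$ is the conditional probability of $j$ given $u$, times the value of stopping at $j$ minus the value of continuing with $\pi$. The equation $\pi=\proj_\Pi(\pi+D^N)$ thus says that no change at a single information set is profitable. By backward induction this is equivalent to optimality.

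For $\lambda>0$, the optimal response $\alpha=e^{-R^N/\lambda}$ is continuous in $(\lambda,\pi)$ and charges every path. So $D^N$ is continuous, and Brouwer's theorem gives a Nash equilibrium. For fixed $N$, strategies range over a compact set and all expected rewards are continuous in the strategies and in $\lambda\ge0$. Any limit point of these equilibria as $\lambda\downarrow0$ is therefore a Nash equilibrium for $\lambda=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:types}]
We use the following bound \cite[Lemma 2.1.9]{DZ}. The probability that $m$ independent letters of law $K$ on $Y$ have a given empirical distribution $\nu$ lies between $(m+1)^{-|Y|}e^{-m\mathrm{KL}(\nu|K)}$ and $e^{-m\mathrm{KL}(\nu|K)}$.

Apply it, for each $h$, to the $N\rho_{t-1}(h)$ players with record $h$, and multiply. The conditional probability of an empirical distribution $\rho_t$ with marginal $\rho_{t-1}$ then lies between
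\[
(N+1)^{-|Y|^{t+1}}e^{-Ni_t^{\pi^N}}\quad\text{and}\quad e^{-Ni_t^{\pi^N}}.
\]
By Lemma \ref{lem:cont}, $i_t^{\pi^N}\to i_t^\pi$ uniformly. There are at most $(N+1)^{|Y|^{T+1}}$ empirical distributions. This proves (i).

Under $\bar\mP^N$, every possible action step and state step has probability bounded away from zero. There is an empirical distribution on $H(u_t)$ within $O(1/N)$ of $\hat\rho$. The lower bound above and continuity give the first assertion of (ii). If $\hat I=0$, then $\hat\rho$ is the flow along the path of $z$. By \eqref{eq:lln} and induction, $\rho_t-\rho^\pi(u_t)\to0$ in probability. Since $\bar\mP^N(z_t=z)$ is bounded away from zero, the second assertion holds when $\tau_N\to0$ slowly enough.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{Bagwell} K. Bagwell, \emph{Commitment and observability in games}, Games Econom. Behav., 8 (1995), pp. 271--280.
\bibitem{Beggs} A. W. Beggs, \emph{Large deviations and equilibrium selection in large populations}, J. Econom. Theory, 132 (2007), pp. 383--410.
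\bibitem{Bertucci} C. Bertucci, \emph{Optimal stopping in mean field games, an obstacle problem approach}, J. Math. Pures Appl., 120 (2018), pp. 165--194.
\bibitem{BDT} G. Bouveret, R. Dumitrescu, and P. Tankov, \emph{Mean-field games of optimal stopping: a relaxed solution approach}, SIAM J. Control Optim., 58 (2020), pp. 1795--1821.
\bibitem{Browder} F. E. Browder, \emph{On continuity of fixed points under deformations of continuous mappings}, Summa Brasil. Math., 4 (1960), pp. 183--191.
\bibitem{CDZ} L. Campi, L. Di Persio, and L. Zorzi, \emph{Trembling-hand perfection in mean field games}, arXiv:2609.05083, 2026.
\bibitem{CCP} P. Cardaliaguet, M. Cirant, and A. Porretta, \emph{Remarks on Nash equilibria in mean field game models with a major player}, Proc. Amer. Math. Soc., 148 (2020), pp. 4241--4255.
\bibitem{CD} R. Carmona and F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I--II}, Springer, 2018.
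\bibitem{CDL} R. Carmona, F. Delarue, and D. Lacker, \emph{Mean field games of timing and models for bank runs}, Appl. Math. Optim., 76 (2017), pp. 217--260.
\bibitem{CZ} R. Carmona and X. Zhu, \emph{A probabilistic approach to mean field games with major and minor players}, Ann. Appl. Probab., 26 (2016), pp. 1535--1580.
\bibitem{Cui} K. Cui, G. Dayan{\i}kl{\i}, M. Lauri\`ere, M. Geist, O. Pietquin, and H. Koeppl, \emph{Learning discrete-time major-minor mean field games}, in Proceedings of AAAI, 2024; arXiv:2312.10787.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{FKL} D. Fudenberg, D. M. Kreps, and D. K. Levine, \emph{On the robustness of equilibrium refinements}, J. Econom. Theory, 44 (1988), pp. 354--380.
\bibitem{Huang} M. Huang, \emph{Large-population LQG games involving a major player: the Nash certainty equivalence principle}, SIAM J. Control Optim., 48 (2010), pp. 3318--3353.
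\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst., 6 (2006), pp. 221--252.
\bibitem{KM} E. Kohlberg and J.-F. Mertens, \emph{On the strategic stability of equilibria}, Econometrica, 54 (1986), pp. 1003--1037.
\bibitem{KW} D. M. Kreps and R. Wilson, \emph{Sequential equilibria}, Econometrica, 50 (1982), pp. 863--894.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp. 229--260.
\bibitem{MP} R. D. McKelvey and T. R. Palfrey, \emph{Quantal response equilibria for extensive form games}, Exp. Econ., 1 (1998), pp. 9--41.
\bibitem{Myerson} R. B. Myerson, \emph{Large Poisson games}, J. Econom. Theory, 94 (2000), pp. 7--45.
\bibitem{Nutz} M. Nutz, \emph{A mean field game of optimal stopping}, SIAM J. Control Optim., 56 (2018), pp. 1206--1221.
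\bibitem{NST} M. Nutz, J. San Martin, and X. Tan, \emph{Convergence to the mean field game limit: a case study}, Ann. Appl. Probab., 30 (2020), pp. 259--286.
\bibitem{SS} W. H. Sandholm and M. Staudigl, \emph{Large deviations and stochastic stability in the small noise double limit}, Theor. Econ., 11 (2016), pp. 279--355.
\bibitem{YZZZ} X. Yu, J. Zhang, K. Zhang, and Z. Zhou, \emph{Major-minor mean field game of stopping: an entropy regularization approach}, arXiv:2501.08770, 2025.
\end{thebibliography}
}

\end{document}
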